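\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\msg}[1]{\texttt{#1}}

\title{Finite-State Asynchronous Neural Networks\\Are Universal on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asynchronous message passing (AMP), the nodes of a graph react to single messages and there are no rounds. This paper determines what AMP with random delays can compute when states and messages have a fixed number of bits, as in any network of fixed width and precision. We prove that (i) such networks compute, with arbitrarily small error, exactly the computable functions on connected graphs, and that (ii) the running time is polynomial in that of a Turing machine. One network works for all graph sizes and degrees. It has no identifiers, ports, coins, or clocks, and its nodes do not know their degrees. No synchronous GNN with polynomial memory per node has this power. The proof combines two constructions. The first reconstructs any graph in polynomial time while storing a constant number of bits per node. The second builds a clock and an unbounded memory from the messages in flight, of which there may be exponentially many.
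\end{abstract}

\section{Introduction}

A trained graph neural network (GNN) has a fixed width, computes with numbers of fixed precision, and is applied to graphs of any size. Each of its nodes therefore has finitely many states. The standard universality theorems describe a different object. They give every node an identifier and let the nodes collect the whole graph in their embeddings~\cite{loukas,rosenbluth}. On a graph with $n$ nodes, the identifier alone takes $\log n$ bits.

Faber and Wattenhofer~\cite{amp,gwac} proposed asynchronous message passing (AMP) as an alternative to rounds and aggregation. An AMP node wakes up when one message arrives, updates its state, and may send one message to its neighbors. They asked whether this asynchrony pays off, and showed that AMP with random delays distinguishes any two graphs. Their proof extracts identifiers from the delays, in time exponential in the degree, and then simulates a synchronous GNN. It needs states that grow with the graph, and it yields nothing that a synchronous GNN with random features could not do. Two questions remain: can a \emph{fixed} AMP network be universal, and does asynchrony add any power beyond randomness?

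The answer to both is yes. Our results are as follows.
\begin{itemize}
\item We characterize finite-state AMP with random delays. For every computable node or graph classifier and every $\eps>0$, one finite-state network computes it with error at most $\eps$ on all connected graphs with at least three nodes. Nothing else can be computed (Theorem~\ref{thm:main}). The network terminates, its outputs are final, and a polynomial-time classifier is computed in polynomial time. It is realized by a ReLU network whose activations are all $0$ or $1$.
\item We replace identifiers by a data structure. A controller that can only place a constant number of marks on each node reconstructs any graph, of any degree, deterministically and in polynomial time (Theorem~\ref{thm:reconstruct}).
\item We separate the two paradigms. AMP with a constant number of bits per node is strictly more powerful than recurrent synchronous GNNs with polynomially many bits per node, even if these have random features, a virtual node, and unlimited rounds (Corollary~\ref{cor:sync}). We also show that the error $\eps$ cannot be zero (Proposition~\ref{prop:error}).
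\end{itemize}

Time is measured as usual for asynchronous algorithms: a message takes at most one unit and local steps take none. The memory of the computation consists of messages in flight, and their number can be exponential. If a single node is given a work tape, polynomially many messages suffice.

\section{Related Work}

Anonymous deterministic message passing in rounds is limited by the $1$-WL test~\cite{morris,xu}. Our result draws on several lines of work that go beyond this limit or that study weak nodes.

\textbf{Universal GNNs.} Loukas~\cite{loukas} proves universality from unique identifiers and sufficient width and depth. Random features can take the place of identifiers~\cite{abboud,gonon,sato}. The strongest comparable result that we know is by Rosenbluth and Grohe~\cite{rosenbluth}. One recurrent GNN with random initialization emulates any graph algorithm on all connected graphs, with polynomial overhead in time and space. Its nodes receive $n$ as input, use $O(n\log n)$ random bits in total, and hold rational numbers of unbounded length. We remove the knowledge of $n$ and all growing memory at the nodes, at the price of more messages and a small probability of a wrong answer. Deterministic recurrent GNNs with fixed-length floats are characterized by a modal logic~\cite{ahvonen} and stay within $1$-WL.

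\textbf{Networks of finite automata.} In the stone age model~\cite{emek}, in distributed automata~\cite{czerner}, and in population protocols~\cite{angluin}, a configuration consists of a bounded amount of data per node or per edge. These models are space bounded and hence not universal. Goldstein~\cite{goldstein} lets a computer attached to one node map a network of finite automata. He assumes synchrony, port numbers, and bounded degree, and we have none of the three. Our elections follow the familiar pattern of eliminating candidates by coin flips and stopping after repeated agreement, as in~\cite{gilbert}. Timing noise as a substitute for coins appears in~\cite{aspnes} and in~\cite{amp}.

\textbf{Memory outside the nodes.} Finite automata with first-in first-out channels can use a channel as a tape~\cite{brand}. In AMP, messages overtake each other, so this does not work. Our starting point is the work of Soloveichik et al.~\cite{soloveichik} on stochastic chemical reaction networks. They store a tape in a molecule count and make the total error small by letting an auxiliary population grow. Angluin et al.~\cite{angluin} test for zero by waiting until a timer is seen several times in a row. Section~\ref{sec:tape} adapts these ideas. Their models offer interactions between individual particles. AMP offers only broadcasts to an unknown number of anonymous neighbors, and Section~\ref{sec:clock} closes this gap.

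\textbf{Identifying graphs with few marks.} Counting logic with a fixed number of variables for single nodes does not identify all graphs~\cite{cfi}. Egrot and Hirsch~\cite{egrot} study a game in which two graphs are told apart by coloring \emph{sets} of nodes, and conjecture that a fixed number of reusable colors suffices. This is the closest earlier form that we know of the question in Section~\ref{sec:marks}. Their player sees both graphs and has unlimited time. We need a polynomial-time algorithm that does not see the graph and does not control which node it picks. The acyclicity argument in Lemma~\ref{lem:forest} is the one behind Bondy's theorem on induced subsets~\cite{bondy}.

\section{The Finite-State Model and its Challenges}
\label{sec:model}

Graphs are finite, simple, undirected, and connected, and have $n\ge3$ nodes.\footnote{On one or two nodes, at most one message is ever in flight.} Each node has a feature from a fixed finite set. We write $N(v)$ for the neighbors of $v$ and $N(X)=\bigcup_{v\in X}N(v)$.

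A \emph{finite-state AMP network} has a finite set $Q$ of states, a finite set $M$ of messages, an initial state for each feature, and a deterministic update function
\[
\delta\colon Q\times M\to Q\times(M\cup\{\bot\}).
\]
At time $0$, an arbitrary start node receives the message \msg{origin}. A node in state $q$ that receives $m$ instantly computes $(q',m')=\delta(q,m)$ and moves to state $q'$. Unless $m'=\bot$, it \emph{broadcasts} $m'$, that is, it sends one copy to each neighbor. Each copy has its own independent delay, uniform in $[0,1]$. A copy does not reveal its sender, and a node sends no copy to itself. This is the random-delay model of~\cite{amp} with $Q$ and $M$ finite. Almost surely no two deliveries coincide. The expected number of deliveries by time $t$ is at most $\sum_j(nt)^j/j!<\infty$, so runs are well defined. Appendix~\ref{app:weights} turns any such $\delta$ into a neural network.

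Some states carry an output from a finite set $O$, and $\delta$ never changes an output once it is set. A \emph{classifier} is an isomorphism-invariant function $f(G,v)\in O$. It is a \emph{graph classifier} if it does not depend on $v$. A network \emph{computes $f$ with error $\eps$} if the following holds for every graph $G$ and every start node: with probability at least $1-\eps$, the run is finite and every node $v$ ends with output $f(G,v)$.

A universal network in this model faces three obstacles.

\textbf{No names.} A node cannot store an identifier. It cannot even store a pointer to a neighbor, since it has no ports and its degree is unbounded. The usual tools, such as a spanning tree with parent pointers or a coloring that separates the neighbors of each node, are not available.

\textbf{No way to wait.} A node acts only when a message arrives, so it cannot observe silence. The synchronizer in~\cite{amp} counts one answer per neighbor, which a finite automaton cannot do. A fixed number of exchanges does not let time pass either, since the first of $d$ answers returns after time about $d^{-1/2}$.

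\textbf{No room.} All nodes together hold $O(n)$ bits. This is too little to write down the graph, let alone to run an arbitrary algorithm on it.

We describe networks as collections of \emph{routines} with separate state components and separate symbols. A node ignores the symbols that are not meant for its role. If one delivery makes several routines of a node send, the node broadcasts the tuple of their symbols. The symbols of any one routine still get independent uniform delays. Different routines may become dependent, and we combine their guarantees only by union bounds. The \emph{history} at a given moment consists of all broadcasts and deliveries so far, with their times.

\section{Expressiveness of Finite-State AMP}

We treat the three obstacles in turn and then combine the solutions.

\subsection{A constant number of bits per node reveals the graph}
\label{sec:marks}

A \emph{marking machine} is a deterministic Turing machine with a fixed number of \emph{registers}. Each register holds a set of nodes of an unknown graph $G=(V,E)$, so it costs one bit per node. Initially there is one register for $V$ and one for each feature class, and the others are empty. In one step the machine can
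\begin{itemize}
\item assign a Boolean combination of registers to a register,
\item assign $N(X)$ to a register other than $X$,
\item test whether a register is empty, or
\item \emph{pick} from a nonempty register $X$, that is, assign $\{v\}$ to a register, where an adversary chooses $v\in X$.
\end{itemize}
The machine learns about $G$ only through the tests.

A register with one element acts as a node variable. To loop over a set, the machine copies it and then picks and removes one node at a time. In particular, it can count a set on its tape. Any nonrecursive program with a fixed number of set variables, node variables, and nested loops therefore needs a fixed number of registers. For a set $S$ and nodes $u,v$, the machine can compute
\[
\Delta_S(u,v)=\bigl(N(u)\mathbin{\triangle}N(v)\bigr)\cap S .
\]
We call $N(v)\cap S$ the \emph{$S$-trace} of $v$. It is defined for all nodes, including those in $S$. We say that $S$ \emph{separates} $W$ if the nodes of $W$ have pairwise distinct $S$-traces.

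Our plan is a depth-first search whose stack $s_1,\dots,s_t$ is stored in the graph. A register holds only the set $\{s_1,\dots,s_t\}$, and the difficulty is to recover its order. We do this with a second set $W$ of \emph{witnesses}.

For sets $S$ and $W$, define a graph $F(S,W)$ on $W$ as follows. The pair $\{u,v\}$ is an edge with \emph{label} $s$ if $\Delta_S(u,v)=\{s\}$ and no other pair in $W$ has difference $\{s\}$. An edge $uv$ \emph{leaves} $u$ if, after the edge is deleted, the component of $v$ has at least as many nodes as the component of $u$.

\begin{lemma}\label{lem:forest}
The graph $F(S,W)$ is a forest. Every edge leaves at least one of its ends, and at most one edge leaves any node. Given $S$, $W$, and $u\in W$, a marking machine finds the edge leaving $u$, if there is one, in polynomial time.
\end{lemma}

\begin{proof}
Along a cycle, the symmetric difference of the sets $\Delta_S(u,v)$ is empty, because every trace occurs twice. But these sets are distinct singletons. So there is no cycle.

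By definition every edge leaves one of its ends. Suppose that two edges $uv$ and $uv'$ leave $u$. Let $B$ and $B'$ be the components of $v$ and $v'$ after deleting the node $u$. Then $|B|\ge|B'|+1$ and $|B'|\ge|B|+1$, which is impossible.

To test whether a pair is an edge, the machine computes its difference, checks that it has one element, and compares it with all other pairs in $W$. To compute a component after deleting an edge, it grows a register by at most $n$ passes over all pairs. It does this for both ends of each edge at $u$ and compares the sizes.
\end{proof}

A \emph{linked stack} of height $t\ge1$ is a sequence of distinct nodes $s_1,\dots,s_t$ together with sets $\emptyset=W_0\subseteq W_1\subseteq\dots\subseteq W_{t-1}$. Write $S_i=\{s_1,\dots,s_i\}$. We require, for $1\le i<t$:
\begin{enumerate}
\item[(L1)] $S_i$ separates $W_i$.
\item[(L2)] $F(S_i,W_i)$ has an edge $u_iv_i$ with label $s_i$ that leaves $u_i$, and $u_i$ has the same $S_i$-trace as $s_{i+1}$.
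\item[(L3)] $W_i\setminus W_{i-1}\subseteq\{u_i,v_i\}$.
\end{enumerate}
Witnesses may lie on the stack. The machine stores only the three sets $S_t$, $\{s_t\}$, and $W_{t-1}$. On its tape it keeps $t$ and, for each $1\le i<t$, two bits that say which of $u_i$ and $v_i$ lie in $W_i\setminus W_{i-1}$. For the stack of height $0$, all three registers are empty.

\begin{lemma}\label{lem:stack}
A marking machine can perform the following operations on a linked stack of height $t\ge1$ in polynomial time.
\begin{enumerate}
\item[(i)] Pop $s_t$.
\item[(ii)] Given $y,z\notin S_t$ with $\Delta_{S_t}(y,z)=\{s_t\}$, push one of $y$ and $z$.
\item[(iii)] Given any node $v$, write its \emph{code} $c(v)\in\{0,1\}^t$ on the tape, where $c(v)_i=1$ if and only if $v$ is adjacent to $s_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $t=1$, clear the registers. Otherwise let $i=t-1$. The machine has $W_i$ and computes $S_i=S_t\setminus\{s_t\}$. By (L1) and (L2), $u_i$ is the only node of $W_i$ with the $S_i$-trace of $s_t$. By Lemma~\ref{lem:forest}, $u_iv_i$ is the only edge leaving $u_i$. Its label is the new top $s_i$. By (L3), the two stored bits give $W_{i-1}$.

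(ii) Form $W_t$ from $W_{t-1}$ by adding each of $y$ and $z$ whose $S_t$-trace does not occur in $W_{t-1}$. Since $S_{t-1}$ separates $W_{t-1}$, and $y$ and $z$ have different $S_t$-traces, $S_t$ separates $W_t$. Let $y'$ and $z'$ be the nodes of $W_t$ with the $S_t$-traces of $y$ and $z$. Then $\Delta_{S_t}(y',z')=\{s_t\}$.

Consider any pair in $W_t$ with difference $\{s_t\}$. Its two nodes have the same $S_{t-1}$-trace, so they do not both lie in $W_{t-1}$. Hence one of them is $y$ or $z$. The pair then has the $S_t$-traces of $y$ and $z$, so it is $\{y',z'\}$. Thus $y'z'$ is an edge of $F(S_t,W_t)$ with label $s_t$. If it leaves $y'$, set $(s_{t+1},u_t,v_t)=(y,y',z')$. Otherwise it leaves $z'$, and we set $(s_{t+1},u_t,v_t)=(z,z',y')$. In both cases (L1)--(L3) hold for $i=t$.

(iii) Copy the three registers and the tape record. On the copy, alternately test whether $v$ is adjacent to the top and pop.
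\end{proof}

The machine can push whenever the top of the stack tells apart two unvisited nodes that the rest of the stack does not. When there are no such nodes, the top carries no information that is still needed, and the machine can pop it.

\begin{theorem}\label{thm:reconstruct}
There is a marking machine that, on every graph $G$ and for all choices of the adversary, halts after $\poly(n)$ steps with the adjacency matrix and the features of a graph isomorphic to $G$ on its tape.
\end{theorem}

\begin{proof}
The machine keeps a linked stack and the set $R$ of nodes that have never been pushed. It starts with $t=0$ and $R=V$. While $R\ne\emptyset$, it applies the first rule that fits.
\begin{enumerate}
\item If $t=0$, pick a node of $R$ and make it $s_1$.
\item If there are $y,z\in R$ with $\Delta_{S_t}(y,z)=\{s_t\}$, push one of them.
\item Otherwise pop.
\end{enumerate}
A pushed node is removed from $R$ for good. So there are $n$ pushes and at most $n$ pops.

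Number the nodes in the order in which they are pushed. The \emph{row} of $v\in R$ is its adjacency vector to the nodes numbered so far. We maintain the following invariant. The tape holds the subgraph induced by the numbered nodes, with its features. Nodes of $R$ with equal codes have equal rows, and the tape holds a table that lists exactly the codes occurring in $R$, each with its row. For $t=0$ the code is the empty word. Initially the table maps the empty code to the empty row.

When a node is pushed, its code before the push gives its row through the table. The machine tests its feature and adds it to the stored subgraph. Then it builds the new table by looping over $R$. For $v\in R$, the new code is the old code followed by one bit, and the new row is the old row followed by the same bit.

When the machine pops, no two codes occurring in $R$ differ only in their last bit, since rule~2 did not apply. Deleting the last bit of every code in the table therefore merges no entries. The rows do not change, so the invariant is preserved.

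The table has at most $n$ entries, and every iteration takes polynomial time by Lemma~\ref{lem:stack}. At the end all nodes are numbered.
\end{proof}

\subsection{Random delays provide coins and a first clock}
\label{sec:clock}

We return to AMP. A node $u$ gives a coin to each of its neighbors by a \emph{toss}. It broadcasts \msg{call}, and every neighbor answers \msg{reply}. On the first reply $u$ broadcasts \msg{heads}, and on the second it broadcasts \msg{tails}. A node that receives \msg{heads} or \msg{tails} overwrites its coin with that value. All messages of a toss are delivered within time $3$.

\begin{lemma}\label{lem:toss}
There is an absolute constant $\gamma<1$ with the following property. Let $Y\subseteq N(u)$ have $j\ge2$ nodes, and let $Z$ of them show \msg{heads} after a toss by $u$. Then $\Pr[1\le Z\le 3j/4]\ge1-\gamma^j$.
\end{lemma}

\begin{proof}
Each of the at least $j$ replies arrives by time $1/2$ independently with probability $1/8$. If two of them do, the gap $g$ between the broadcasts of \msg{heads} and \msg{tails} is at most $1/2$. Given the times of the replies, \msg{heads} then arrives last at each neighbor independently with probability $p=(1-g)^2/2\in[1/8,1/2]$. So the probability in the lemma is at least
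\[
\pi_j=\Pr[\Bin(j,1/8)\ge2]\cdot\min_{1/8\le p\le1/2}\Pr[1\le\Bin(j,p)\le3j/4].
\]
We have $\pi_j>0$ for all $j\ge2$, and $1-\pi_j$ decays exponentially by the Chernoff bound. Take $\gamma=\sup_{j\ge2}(1-\pi_j)^{1/j}$.
\end{proof}

To use the coins, a node must know that the toss is over. A \emph{pause} is a routine that a node starts and that later ends with a delivery to that node. The pause is \emph{good} if it does end and has lasted at least one time unit. After a good pause, every copy sent before it has arrived. Pauses and tosses let a node single out individual neighbors.

\begin{lemma}\label{lem:setup}
For every $\eps>0$ there is a finite-state routine that achieves the following with probability at least $1-\eps$, on every graph and from every start node. Within time $O(\log n)$ and with $\poly(n)$ messages, exactly one node takes the role of the \emph{hub} $h$, exactly one neighbor of $h$ takes the role $a$, and exactly one other neighbor takes the role $b$. After that, a delivery tells $h$ that the routine is complete.
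\end{lemma}

The proof is in Appendix~\ref{app:setup}. Its main step is a pause for a hub of unknown large degree $d$, which works like an hourglass. For a short moment, the hub rebroadcasts every answer that it gets. This creates at least $d^6$ \msg{noise} messages. Then the hub stops, starts a much thinner stream of \msg{tick} messages, and waits for two ticks in a row. While the noise is draining, some of it arrives between any two ticks. Two time units later the noise is gone and some ticks are left. This pause fails with probability $O(d^{-1/5})$, which is small enough for an election of $O(\log d)$ rounds.

\subsection{Messages in flight provide a tape}
\label{sec:tape}

On a given graph, the pauses used for Lemma~\ref{lem:setup} have a fixed failure probability. They cannot support an arbitrarily long computation. With $a$ and $b$ in place, the hub can build pauses that improve over time.

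A \emph{token} is a symbol that $h$ broadcasts and that only $a$ sends back. It has one of finitely many kinds. When a token returns, $h$ either drops it or sends it on another \emph{trip}, possibly with a new kind. To any token that it sends, $h$ may attach an order that makes $b$ answer with one new token of a stated kind. We count the new token as in flight from the moment of the order. Every trip consists of two uniform delays, so every token in flight reaches $h$ within time $2$. Different tokens travel in different copies and have independent delays.

The hub keeps one \emph{control} token and several \emph{sand} tokens, and it always sends these again. It first uses $m_0$ trips of the control token to create $m_0$ sand tokens, where $m_0$ is a constant. A trip of the control token is \emph{quiet} if no sand token reaches $h$ during it. A \emph{sand pause} starts when $h$ sends the control token with an order for one more sand token. It ends as soon as it contains two consecutive quiet trips. The $i$-th sand pause thus has $m_0+i$ sand tokens.

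\begin{lemma}\label{lem:sand}
Given any history at its start, a sand pause with $m$ sand tokens is good with probability at least $1-8/m^2$, and its expected length is $O(m^4)$.
\end{lemma}

\begin{proof}
Condition on the history at the start of a control trip. The remaining delays of the copies in flight are independent, and that of a copy of age $\alpha$ is uniform in $[0,1-\alpha]$. So for $x\le2$, each sand token independently reaches $h$ within time $x$ with probability at least $(x/2)^2$. The length of the control trip is independent of the sand and has density at most $x$ at the point $x$. Hence the trip is quiet with probability at most
\[
\int_0^2x\,(1-x^2/4)^m\,dx=\frac{2}{m+1}.
\]
Trip $j+1$ of the pause starts before time $1$ with probability at most $1/(2j)!$. So the pause ends before time $1$ with probability at most $(2/m)^2\sum_{j\ge0}1/(2j)!\le8/m^2$.

For the length, condition again on the history at the start of a control trip, and imagine that the control and sand tokens circulate forever. Let $Z_1,Z_2,Z_3$ be the lengths of the next three control trips, and let $x=1/(44m)$. The expected number of sand arrivals in the next three time units is at most $m\sum_{j\ge0}3^{2j}/(2j)!<11m$. The variable $Z_1$ is independent of these arrivals and has density at most $1$. So $[Z_1,Z_1+2x]$ contains a sand arrival with probability at most $2x\cdot11m=1/2$. Independently of this, $Z_2\le x$ and $Z_3\le x$ hold with probability $x^4/4$. Hence every block of three trips ends the pause with conditional probability at least $x^4/8$. A block takes time at most $6$.
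\end{proof}

\begin{corollary}\label{cor:tape}
With probability at least $1-8/m_0$, all sand pauses of a run are good. As long as they are, the hub can simulate a Turing machine with $O(1)$ sand pauses and $O(1)$ further control trips per step.
\end{corollary}

\begin{proof}
The first claim follows from $\sum_{i\ge1}8/(m_0+i)^2\le8/m_0$.

For the second, take a machine with one binary tape and blank symbol $0$. The hub holds the machine's state and the scanned bit. The part of the tape on either side of the head is a binary number $x$, with the least significant bit next to the head. We represent it by $x$ tokens of a kind reserved for that side. These tokens carry a common phase bit.

To change $x$, the hub flips the phase that it expects and makes two sand pauses. These last at least two time units, so every token of the old phase returns during them. All tokens of the new phase, and those of the other side, are sent again unchanged. To double $x$, the hub sends each old token again with the new phase and orders a second one from $b$. It can then add $1$ by an order on an extra control trip. To halve $x$, it alternately drops an old token and sends one again with the new phase, starting with a drop. This leaves $\lfloor x/2\rfloor$ tokens and reveals $x\bmod2$. A move of the head doubles one side, adds the written bit to it, and halves the other side.
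\end{proof}

\subsection{Finite-state AMP computes every computable classifier}

\begin{lemma}\label{lem:simulate}
Consider a marking machine that always halts within $t(n)$ steps with every node in exactly one of the registers $(X_o)_{o\in O}$. For every $\eps>0$ there is a finite-state AMP network with the following guarantee on every graph and from every start node. With probability at least $1-\eps$, the run ends by time $\poly(n+t(n))$, and there is an execution of the machine such that the nodes of each final set $X_o$ output $o$.
\end{lemma}

\begin{proof}
The network runs Lemma~\ref{lem:setup} with error $\eps/4$. Then the hub runs a Turing machine by Corollary~\ref{cor:tape}, with $m_0\ge32/\eps$. Every node stores one bit per register. We describe how the hub operates on these bits, assuming that all sand pauses are good.

\textbf{Commands.} The \emph{enrolled} nodes are those within distance $\rho$ of $h$, where $\rho$ is stored on the tape and is initially $0$. A \emph{command} consists of one of finitely many instructions, a tag bit that alternates from one command to the next, and an answer bit. Every enrolled node stores the last tag and an answer bit.

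When an enrolled node receives a command with a new tag, it stores the tag and executes the instruction on its own bits. It sets its answer bit to the disjunction of the received answer bit and its local answer, and broadcasts the command with this bit. If its answer bit is $0$ and it later receives the same tag with answer $1$, it sets its bit to $1$ and broadcasts once more. The hub issues a command by acting as if it had received it with answer $0$.

All enrolled nodes execute the command by time $\rho$. If some local answer is $1$, all of them have answer bit $1$ by time $3\rho$. In either case all copies are delivered by time $3\rho+1$. The hub lets at least $3\rho+3$ sand pauses pass, counting on its tape, before it reads its answer bit and issues the next command. So commands do not overlap.

Boolean operations are local. For the emptiness test of $X$, the local answer of $v$ is $1$ if $v\in X$. For all other instructions it is $0$. To compute $Y=N(X)$, one command clears $Y$. In a second command every copy also states whether its sender lies in $X$, and a node that receives any copy from a sender in $X$ joins $Y$.

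\textbf{Enrollment.} Nodes that are not enrolled ignore all commands except \msg{grow}. On \msg{grow}, such a node enrolls, stores the tag and answer $0$, and joins a register of newcomers. It does not broadcast this command. The hub increases $\rho$ by one, tests the register of newcomers, and clears it. It repeats this until there are no newcomers. Then all nodes are enrolled and $\rho\le n$. Only now does the simulation of the marking machine begin.

\textbf{Picking a neighbor.} Suppose that registers hold $\{u\}$ and a nonempty set $Y\subseteq N(u)$. A command can make $u$ toss, where $u$ listens for replies only until the next command. The toss is over by time $\rho+3$, and the coins then form a register. We shrink $Y$ in stages, numbered $i=1,2,\dots$ over the whole run. In stage $i$, node $u$ tosses up to $K+i$ times, where $K$ is a constant. As soon as both coin values occur in $Y$, we keep only the nodes of $Y$ that show \msg{heads} and start a new stage. If this does not happen in $K+i$ tosses, we accept $Y$ as a singleton. One pick takes at most $n$ stages. By Lemma~\ref{lem:toss}, the probability of ever accepting a set with two or more nodes is at most $\sum_{i\ge1}\gamma^{2(K+i)}$. We choose $K$ so that this is at most $\eps/4$.

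\textbf{Picking from any set.} To pick from a nonempty set $X$, start with $u=h$ and repeat the following while $u\notin X$. Set $B=X$, and replace $B$ by $B\cup N(B)$ until $B$ meets $N(u)$. Now $B\cap N(u)$ consists of the neighbors of $u$ that are closer to $X$ than $u$ is. Pick one of them and make it the new $u$. After fewer than $n$ moves, $u$ lies in $X$.

\textbf{Termination and time.} When the machine halts, a last command makes every node set its output. Afterwards the hub drops all tokens, and the run ends. If nothing has failed, the network has followed an execution of the marking machine. The numbers of stages, tosses, commands, and tape steps are then polynomial in $n+t(n)$. So the number of sand pauses and further control trips is at most some fixed $P=\poly(n+t(n))$. By Lemma~\ref{lem:sand}, the first $P$ sand pauses have expected total length $O((m_0+P)^5)$. By Markov's inequality, they exceed $4/\eps$ times this bound with probability at most $\eps/4$. The four failure probabilities add up to $\eps$.
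\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $0<\eps<1/2$. A classifier $f$ is computed with error $\eps$ by a finite-state AMP network if and only if $f$ is computable. If a Turing machine computes $f$ in time $T(n)$ on graphs with $n$ nodes, the network can be chosen so that, with probability at least $1-\eps$, all outputs are correct and the run ends by time $\poly(n+T(n))$.
\end{theorem}

\begin{proof}
Let $f$ be computable in time $T(n)$. A marking machine loops over all nodes $v$. For each $v$, it runs Theorem~\ref{thm:reconstruct} and notes which number $v$ receives. It evaluates $f$ on its tape and adds $v$ to the register $X_{f(G,v)}$. Since $f$ is invariant under isomorphism, the result does not depend on the adversary. Lemma~\ref{lem:simulate} gives the network.

Conversely, let a network compute $f$ with error $\eps<1/2$. Given $G$ and $v$, take $v$ as the start node. A finite run is described by the order in which its copies are delivered. Each delivery time is a sum of delays. So the probability of a given finite run is the volume of a rational polytope, and it can be computed. Enumerate the finite runs until those in which $v$ ends with one particular output have total probability above $1/2$. This eventually happens for the output $f(G,v)$, and it happens for no other.
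\end{proof}

\textbf{One network for all pairs of graphs.} The hub can also scan the matrix of Theorem~\ref{thm:reconstruct} and display it bit by bit in its state. So one fixed network spells out an isomorphic copy of any input graph in polynomial time, with probability at least $1-\eps$. This strengthens the distinguishing theorem of~\cite{amp} in memory and in time.

\textbf{Number of messages.} A tape with $s$ bits takes $2^{O(s)}$ tokens. This is the only superpolynomial cost. The setup sends $\poly(n)$ messages, and each command or toss sends $O(n^2)$ copies. Each of the polynomially many control and sand tokens makes $O(1)$ trips per time unit in expectation. So if the hub alone is given a work tape, Theorem~\ref{thm:main} holds with $\poly(n+T(n))$ messages, by one more use of Markov's inequality.

\subsection{Comparison with synchronous GNNs}

Call a recurrent synchronous GNN \emph{memory bounded} if the states of its nodes, and of a virtual node if there is one, have $\poly(n)$ bits. We also require that the initialization and each round can be computed in polynomial time from the graph, the current states, and $\poly(n)$ fresh random bits. The GNN may run for any number of rounds before it halts with an output. This covers fixed-precision GNNs with the usual aggregations, with or without identifiers and random features.

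\begin{corollary}\label{cor:sync}
With error $1/3$, finite-state AMP networks compute strictly more classifiers than memory-bounded synchronous GNNs.
\end{corollary}

\begin{proof}
On a given graph, a memory-bounded GNN is a Markov chain with $2^{\poly(n)}$ states. Its transition matrix, and then the probability of halting with each output, can be computed exactly in time $2^{\poly(n)}$. So every classifier that it computes is computable in this time, and Theorem~\ref{thm:main} gives an AMP network for it. By the time hierarchy theorem, there is a decidable set $A$ of integers for which $n\in A$ cannot be decided in time $2^{\poly(n)}$. The classifier ``the number of nodes lies in $A$'' is computed by a finite-state AMP network and by no memory-bounded GNN.
\end{proof}

The extra power comes from the channels. In a synchronous GNN they are empty after every round, whereas in AMP they can hold any number of messages. To use this memory, the network has to conclude from the timing that no message is outstanding. With final outputs, such conclusions cannot be made certain.

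\begin{proposition}\label{prop:error}
A graph classifier that a finite-state AMP network computes with error $0$ is constant.
\end{proposition}

\begin{proof}
Let $H$ arise from disjoint graphs $G$ and $G'$ by adding one edge between them. Fix a start node in $G$ and a finite run on $G$ that has positive probability. In this run the start node outputs $f(G)$. Multiplying all delays by a small common factor preserves the order of the deliveries. So with positive probability this run occurs and ends before time $1/2$. On $H$, require in addition that the finitely many copies sent over the new edge have delays above $1/2$. This still has positive probability, and the start node again outputs $f(G)$. Hence $f(H)=f(G)$. By symmetry, $f(H)=f(G')$.
\end{proof}

\section{Conclusion and Impact Statement}

We determined the power of AMP with random delays for networks of fixed width and precision. Such networks compute exactly the computable classifiers, with a polynomial overhead in time. They need no identifiers, because a linked stack stores its own order in a constant number of bits per node. They need no growing states, because messages in flight serve as a clock and as a tape. Asynchrony thus supplies memory as well as randomness. It remains open which classifiers can be computed when all nodes are finite-state \emph{and} the total number of messages is polynomial.

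\textbf{Impact Statement.} This work is theoretical. The networks are constructed by hand and their constants are very large, and we make no claim that training finds them. The result does say where the limits of random-delay AMP lie. Width and precision need not grow with the graph. What has to grow is the number of messages that a run may send.

\appendix

\section{Weights}
\label{app:weights}

Encode the state and the received message as one-hot vectors $x\in\{0,1\}^Q$ and $y\in\{0,1\}^M$. Use one hidden unit
\[
z_{q,m}=\operatorname{ReLU}(x_q+y_m-1)
\]
for each pair $(q,m)$. Exactly one of these units equals $1$, and the others equal $0$. Coordinate $q'$ of the new state is the sum of the $z_{q,m}$ for which $\delta(q,m)$ has first component $q'$. The outgoing message is formed in the same way, with one extra coordinate for $\bot$ that suppresses sending. This network has one hidden layer and computes $\delta$ exactly. Its weights and biases lie in $\{-1,0,1\}$, and all its activations lie in $\{0,1\}$.

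\section{Proof for Lemma~\ref{lem:setup}}
\label{app:setup}

We construct one pause for small degrees and one for large degrees, and then run two elections. Throughout, $d$ is the degree of the node that starts the routine. A neighbor \emph{echoes} a message by broadcasting it with a mark that only this node reacts to. The time from a broadcast to the arrival of a given neighbor's echo is called a \emph{lag}. A lag is a sum of two uniform delays, so it has density $x$ at each point $x\in[0,1]$.

\subsection{Small degrees}

In a \emph{ping of length $L$}, a node broadcasts $\msg{ping}(1)$, and its neighbors echo all ping messages. On the first echo of $\msg{ping}(j)$ with $j<L$, the node broadcasts $\msg{ping}(j+1)$. The first echo of $\msg{ping}(L)$ ends the routine. Meanwhile the node counts the echoes of $\msg{ping}(1)$ up to a cap $D$.

\begin{lemma}\label{lem:ping}
For every $D$ and $\eta>0$ there is an $L$ such that, for all $d\ge1$, the following holds with probability at least $1-\eta$. The final count is $\min(d,D)$, and if $d<D$, the ping is a good pause.
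\end{lemma}

\begin{proof}
Let $T_j$ be the smallest of the $d$ lags of $\msg{ping}(j)$. The $T_j$ are independent, and $\Pr[T_j<d^{-1/2}]\le d\cdot\frac1{2d}=\frac12$. Put $y=L/(4\sqrt d)$. By the Chernoff bound, the ping lasts at least $y$ with probability $1-e^{-\Omega(L)}$, uniformly in $d$. If $d<D$ and $L\ge4\sqrt D$, then $y\ge1$.

If $y\ge2$, all echoes of $\msg{ping}(1)$ arrive by time $y$. Otherwise the number that arrive by time $y$ is binomial with mean at least $d(y/2)^2=L^2/64$. This number is at least $D$ with probability tending to $1$ as $L\to\infty$, again uniformly in $d$. A union bound finishes the proof.
\end{proof}

\subsection{Large degrees}

The \emph{hourglass} uses the messages $\msg{noise}(\ell)$ for $0\le\ell\le36$, $\msg{tick}(1)$, and $\msg{tick}(2)$. The neighbors of the hub echo all of them. The first two noise broadcasts carry a flag. A neighbor adds \msg{stop} to its echo of the second flagged message that it receives. Table~\ref{tab:hourglass} gives the behavior of the hub.

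\begin{table}[ht]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
State & Received & New state & Broadcast\\
\midrule
(start) & & open & $\msg{noise}(0)$\\
open & echo with \msg{stop} & closed & $\msg{tick}(1)$\\
open & echo of $\msg{noise}(\ell)$, $\ell<36$ & open & $\msg{noise}(\ell+1)$\\
closed & echo of $\msg{tick}(1)$ & armed & $\msg{tick}(2)$\\
closed & echo of $\msg{tick}(2)$ & armed & $\bot$\\
armed & echo of \msg{noise} & closed & $\bot$\\
armed & echo of \msg{tick} & ended & $\bot$\\
\bottomrule
\end{tabular}
\caption{The hub during an hourglass. The first matching row applies, and all other deliveries are ignored. The pause ends at two tick echoes with no noise echo between them.}
\label{tab:hourglass}
\end{table}

\begin{lemma}\label{lem:hourglass}
There is an absolute constant $C$ such that the hourglass is a good pause with probability at least $1-Cd^{-1/5}$. It causes $O(d^{37})$ broadcasts, all of which are delivered within time $8$.
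\end{lemma}

\begin{proof}
Let the pause start at time $0$, and let $\sigma$ be the time at which the hub leaves the state open. The second flagged message is sent by time $2$, so $\sigma\le4$. All noise is delivered by time $\sigma+2$, and all ticks by time $\sigma+4$. The hub makes at most $d^\ell$ broadcasts of $\msg{noise}(\ell)$. This proves the second sentence.

For the first, we may assume that $d$ is large. Consider the \emph{full noise tree}, the process in which the hub stays open forever. Consider also the \emph{full tick tree}, started at time $\sigma$, in which the hub answers all $d$ echoes of $\msg{tick}(1)$. Couple the real pause to these trees by using the same delays. The real noise broadcasts are those of the full tree before time $\sigma$. The real ticks follow their tree until the pause ends. Put $\theta=d^{-2/5}$. We claim that each of the following events fails with probability $O(d^{-1/5})$.

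\emph{(a) $\sigma>2\theta$.} For the \msg{stop} of a given neighbor to arrive by time $2\theta$, three delays must each be at most $2\theta$: those of its two flagged copies and that of the echo that carries \msg{stop}. Each is drawn afresh when its copy is sent. So (a) fails with probability at most $d(2\theta)^3=8d^{-1/5}$.

\emph{(b) In the full noise tree, every subinterval of $[2\theta,1]$ of length $d^{-5}$ contains the arrival of an echo of a broadcast made by time $\theta$.} The number of lags of a given broadcast that are at most $\theta/36$ is binomial with mean $d\theta^2/2592=d^{1/5}/2592\ge2d^{1/6}$. By the Chernoff bound, it is below $d^{1/6}$ with probability at most $\exp(-d^{1/6}/4)$. Take a union bound over the at most $2d^{35}$ broadcasts with $\ell<36$. Outside this event, at least $(d^{1/6})^{36}=d^6$ broadcasts of $\msg{noise}(36)$ occur by time $\theta$.

Condition on the times of all broadcasts of $\msg{noise}(36)$. The echoes of the early ones through one fixed neighbor arrive independently, each with density at least $\theta$ throughout $[2\theta,1]$. Divide $[2\theta,1]$ into at most $4d^5$ cells with lengths between $d^{-5}/4$ and $d^{-5}/2$. A given cell is missed with probability at most
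\[
\exp\bigl(-d^6\cdot\theta\cdot d^{-5}/4\bigr)=\exp(-d^{3/5}/4).
\]
Every subinterval of length $d^{-5}$ contains a cell, so a union bound over the cells proves the claim for (b).

\emph{(c) In the full tick tree, any two echoes arrive more than $d^{-5}$ apart.} There are $d+d^2\le2d^2$ echoes. Of any two, at least one is not an ancestor of the other, and its last delay does not affect the arrival time of the other. So the difference of their arrival times has density at most $1$. Hence (c) fails with probability at most $2d^4\cdot2d^{-5}=4/d$.

\emph{(d) In the full tick tree, at least two echoes arrive after time $\sigma+2$.} A lag exceeds $1$ with probability $1/2$. With probability $1-2^{-d}$, some echo of $\msg{tick}(1)$ has a lag above $1$. Fix one. With probability $1-(d+1)2^{-d}$, at least two echoes of the $\msg{tick}(2)$ that it triggers also have lags above $1$.

Suppose that (a)--(d) hold. By (a), the noise in (b) is real, and all tick echoes arrive after time $2\theta$. By (b) and (c), a noise echo arrives between any two tick echoes that arrive by time $1$. So the pause does not end by time $1$. No noise arrives after time $\sigma+2$, so by (d) the pause does end.
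\end{proof}

\subsection{Electing the hub and its two helpers}

\begin{proof}[Proof of Lemma~\ref{lem:setup}]
The routine has constants $K$, $D\ge2$, $\eta$, and $L$, which we fix at the end.

\textbf{The hub.} The start node runs a ping of length $L$. If its count is at least $2$, it becomes the hub. Otherwise it tells its neighbor to become the hub, and this neighbor runs a ping with separate symbols. By Lemma~\ref{lem:ping}, the counts are correct with probability at least $1-2\eta$. Assume that they are. Since the graph is connected and $n\ge3$, the neighbor of a node of degree $1$ has degree at least $2$. So there is exactly one hub, its degree is $d\ge2$, and it knows whether $d<D$.

From now on the hub makes pauses, one directly after the other. It uses pings if $d<D$ and hourglasses otherwise. The $i$-th pause uses symbols and state components tagged with $i\bmod3$, and the hub ignores the other tags. Once a pause has ended, its remaining messages are delivered within time $2$. So if all earlier pauses were good, no message with the current tag is in flight when a pause starts. A neighbor counts the flagged messages of each tag modulo $2$, and this counter is back at $0$, because an hourglass that ends has sent exactly two of them. Hence, given any history in which all earlier pauses were good, the next pause fails with probability at most
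\[
\beta=\begin{cases}\eta&\text{if }d<D,\\ Cd^{-1/5}&\text{if }d\ge D.\end{cases}
\]

\textbf{The elections.} The hub declares all its neighbors to be candidates and pauses once. It then repeats the following round.
\begin{enumerate}
\item It tosses and pauses three times.
\item It asks the candidates to report their coins and pauses twice.
\item If both values were reported, it tells the candidates that show \msg{tails} to withdraw. In either case it pauses once.
\end{enumerate}
After $K$ consecutive rounds without a withdrawal, it tells the remaining candidates to take the role $a$ and pauses once. It then runs the same election among its other neighbors for the role $b$. The end of the last pause completes the routine.

While the pauses are good, every step is finished before the next one starts, and the set of candidates never becomes empty. The number of candidates never increases during an election. So the election ends with $j\ge2$ candidates only if the first $K$ rounds with exactly $j$ candidates all pass without a withdrawal. By Lemma~\ref{lem:toss}, one of the two elections goes wrong in this way with probability at most $2\sum_{j\ge2}\gamma^{jK}$.

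In a round with $j\ge2$ candidates, the toss leaves at most $3j/4$ of them with conditional probability at least $1-\gamma^2$. With one candidate, the election ends after $K$ more rounds. So the expected number of pauses started up to the end of the routine or its first failure is at most $C'(K+\log d)$, for an absolute constant $C'$. The probability that the first failure is a failed pause is therefore at most $C'(K+\log d)\beta$.

\textbf{The constants.} We choose, in this order,
\begin{itemize}
\item $K$ with $2\sum_{j\ge2}\gamma^{jK}\le\eps/4$,
\item $D\ge2$ with $CC'(K+\log d)\,d^{-1/5}\le\eps/4$ for all $d\ge D$,
\item $\eta$ with $\eta\,\bigl(2+C'(K+\log D)\bigr)\le\eps/4$, and
\item $L$ as in Lemma~\ref{lem:ping}.
\end{itemize}
All of them depend only on $\eps$, so the routine has finitely many states and symbols. It fails with probability at most $3\eps/4$. By Markov's inequality, it starts more than $4C'(K+\log d)/\eps$ pauses before it ends or fails with probability at most $\eps/4$. Each pause takes constant time and causes $\poly(n)$ messages. This proves the lemma.
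\end{proof}

\end{document}
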